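# An Elementary Proof of the Detection Theorem for the Block Criterion in Multiscale Inference About a Density

Claude

*Autonomous unpublished manuscript*

The block criterion of Rufibach and Walther calibrates a multiscale test for local increases of a univariate density by assigning one significance level to each block of intervals of comparable size. Their main theorem says that, for iid data and fixed level and tuning constants, the test detects and localizes increases at the threshold with the sharp constant $\sqrt{24}$. We give a short, self-contained proof of this theorem, with the same second-order term and under the same assumptions. The key observation is that the numerator of each local statistic is an average of increments of a single random walk. One rounding of the endpoints and Doob's inequality then take the place of chaining. The same argument yields the known detection theorems for the additive calibration, with and without thinning of the intervals.

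**Key Words:** Block criterion; Local increase in a density; Maximal inequality; Multiscale test.

## 1. INTRODUCTION

A density may increase on a stretch whose position and size are both unknown, so a search for such stretches has to examine many intervals at once. Dümbgen and Spokoiny (2001) showed in the white noise model that the critical values in such a search should depend on the scale. Dümbgen and Walther (2008) carried this over to densities, and Rufibach and Walther (2010) proposed the block criterion as a way of obtaining scale-dependent critical values without deriving a correction term.

The last two articles work with the following statistics. Let $\mathbf X=(X_1,\dots,X_n)$ be an iid sample from a density $f$ with distribution function $F$. For $1\le j<k-1\le n-1$ put $\mathcal I_{jk}:=(X_{(j)},X_{(k)})$ and

$$T_{jk}(\mathbf X):=\sqrt{\frac{3}{k-j-1}}\sum_{i=j+1}^{k-1}\left(2\,\frac{X_{(i)}-X_{(j)}}{X_{(k)}-X_{(j)}}-1\right).$$

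An increase is reported on $\mathcal I_{jk}$ when $T_{jk}(\mathbf X)$ exceeds a critical value $c_{jk}$. The critical values are determined from a sample $\mathbf U$ of $n$ iid $U[0,1]$ variables.

The hard part of a power analysis is to show that

$$c_{jk}\le\sqrt{2\log\frac{en}{k-j}}+K \tag{1.1}$$

with a constant $K$. For the additive calibration, Dümbgen and Walther (2008) obtained (1.1) from a general theorem on processes with subexponential increments (their Theorem 7.1). That route requires a chaining argument, an entropy bound, and an exponential inequality for differences of the local statistics. The block criterion inherits the difficulty. A block contains of the order of $n$ intervals, so a union bound gives $\sqrt{2\log n}$ in place of (1.1). Walther (2010, sec. 3) noted that these blocks therefore require stochastic control of the increments of the statistic.

Later work avoided the problem by changing the procedure. Walther (2010), Rivera and Walther (2013), and Walther and Perry (2022) scan over sparser collections of intervals, for which a union bound suffices. Those arguments do not apply to the blocks considered here.

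We leave the procedure unchanged and prove (1.1) directly. In the proof we round the endpoints once to a coarse grid and apply a union bound there. A deterministic inequality bounds the rounding error by the oscillation of a random walk at one fixed lag, and Doob's inequality controls that oscillation. The rest of the theorem follows from the inequalities of Markov and Chebyshev, applied to one interval. Apart from these tools we use only the standard facts about order statistics recalled in the Appendix.

Section 2 states the theorems. Section 3 treats the critical values and Section 4 the statistic under the alternative. Section 5 summarizes the argument, and Section 6 contains remarks, including the sources of the ideas we use. All proofs are in the Appendix.

## 2. THE BLOCK CRITERION

Fix $\alpha\in(0,1)$, $D,M>1$, and $A\ge0$. Put $l_{max}:=\lfloor\log_2(n/M)\rfloor$, and for $l=1,\dots,l_{max}$ let

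$$m_l:=\operatorname{round}(M2^{l_{max}-l}),\qquad d_l:=\operatorname{round}(D2^{(l_{max}-l)/2}).$$

The $l$th block $\mathcal I_{app}(l)$ consists of those $\mathcal I_{jk}$ with

$$j,k\in\{1+id_l:\ i=0,1,\dots\}\quad\text{and}\quad m_l\le k-j-1\le 2m_l-1 .$$

Empty blocks are ignored, and $\mathcal I_{app}$ denotes the union of the blocks. Write $q_l(\beta)$ for the $(1-\beta)$-quantile of $\max_{\mathcal I_{app}(l)}|T_{jk}(\mathbf U)|$, and take the largest $\tilde\alpha$ for which

$$\mathbb P\left(\max_{\mathcal I_{app}(l)}|T_{jk}(\mathbf U)|>q_l\Big(\frac{\tilde\alpha}{(A+l)^2}\Big)\text{ for some }l\right)\le\alpha. \tag{2.1}$$

The block criterion uses $c_{jk}:=q_l(\tilde\alpha/(A+l)^2)$ in the $l$th block. The set of intervals in $\mathcal I_{app}$ with $T_{jk}(\mathbf X)>c_{jk}$ is denoted by $\mathcal D^+_{block}(\alpha)$.

As in Dümbgen and Walther (2008), the strength of an increase on a bounded interval $I$ of length $|I|$ and probability $F(I)>0$ is measured by

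$$H(f,I):=\frac{\inf_If'\cdot|I|^2}{\sqrt{F(I)}},\qquad\text{where }\ \inf_If':=\inf_{x,y\in I,\ x<y}\frac{f(y)-f(x)}{y-x}.$$

No differentiability is assumed. The following is Theorem 3 of Rufibach and Walther (2010).

**Theorem 1.** *Let $f_n$ be densities with distribution functions $F_n$, let $I_n$ be bounded intervals, and put $L_n:=\log(e/F_n(I_n))$. Suppose that*

$$H(f_n,I_n)\ge C_n\sqrt{L_n/n},\qquad C_n=\sqrt{24}+b_nL_n^{-1/4},\qquad b_n\to\infty .$$

*Then $\mathbb P_{f_n}\big(\mathcal D^+_{block}(\alpha)\text{ contains an interval }J\subset I_n\big)\to1$.*

There is no further restriction on $F_n(I_n)$, so both small and large scales are covered.

Our proof also applies to the *additive calibration*, which uses $c_{jk}:=\sqrt{2\log(en/(k-j))}+\kappa_n(\alpha)$. Here $\kappa_n(\alpha)$ is the $(1-\alpha)$-quantile of the maximum of $|T_{jk}(\mathbf U)|-\sqrt{2\log(en/(k-j))}$ over the intervals being tested.

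**Theorem 2.** *(a) Theorem 1 also holds for the additive calibration on $\mathcal I_{app}$.*

*(b) It holds with $C_n=\sqrt{24}+b_nL_n^{-1/2}$, $b_n\to\infty$, for the additive calibration on all intervals, and for the block criterion with every $d_l$ replaced by $1$.*

These are the detection statements of Theorems 1 and 2 in Rufibach and Walther (2010) and of the comment following their Theorem 3. The result for the additive calibration on all intervals is due to Dümbgen and Walther (2008).

## 3. BOUNDING THE CRITICAL VALUES

It is enough to study one scale at a time. For integers $1\le m\le n$ let

$$T^*_m:=\max\{|T_{jk}(\mathbf U)|:\ m\le k-j-1<2m\},$$

where the maximum of the empty set is $0$.

**Proposition 1.** *For all $1\le m\le n$ and $t\ge2$,*

$$\mathbb P(T^*_m>t+60)\le2600\,t^8\,\frac nm\,e^{-t^2/2}.$$

The important feature is the factor $n/m$, which is the number of disjoint intervals on this scale. To see how it arises, replace the uniform order statistics by the partial sums of exponential variables, and let $Z$ be the centered walk. Up to normalization, $T_{jk}$ is then

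$$\int_0^1\big\{2Z(j+u(k-j))-Z(j)-Z(k)\big\}\,du .$$

If $j$ and $k$ each move by at most $w$, then so does every argument of $Z$. For $w\approx m/(2t^2)$ the walk is unlikely to move by more than a multiple of $\sqrt m$ in $w$ steps, and such a move changes $T_{jk}$ only by a constant. On the other hand, only about $t^4n/m$ intervals on this scale have endpoints that are multiples of $w$.

Raising $t$ above $\sqrt{2\log(en/m)}$ by a constant absorbs both the factor $t^8$ and the weights $(A+l)^2$. This gives the next result.

**Proposition 2.** *There is a constant $K=K(\alpha,A)$ such that (1.1) holds for all $n$, all tested intervals, and each of the four procedures in Theorems 1 and 2.*

## 4. THE STATISTIC UNDER THE ALTERNATIVE

We drop the index $n$ from $f_n$, $F_n$, $I_n$, and $L_n$, and write

$$p:=F(I),\quad \nu:=np,\quad\lambda:=\inf_If',\quad\theta:=\frac{\lambda|I|^2}{p},\quad h:=\sqrt n\,H(f,I)=\theta\sqrt\nu .$$

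Let $s$ be the number of observations to the left of $I$, and $N$ the number in $I$. The order statistics in $I$ have indices $s+1,\dots,s+N$. The first lemma, which is deterministic, finds a tested interval that contains almost all of them. It applies also when every $d_l$ is replaced by $1$.

**Lemma 1.** *Let $d\ge1$ be such that $d_l\le d$ whenever $m_l\le N$, and suppose that $4d+M+1\le N\le n/2$. Then some block contains an interval $\mathcal I_{jk}$ with $s<j<k\le s+N$ and $k-j-1\ge N-3d-1$.*

The second lemma gives the cost of the observations that are left out.

**Lemma 2.** *Suppose that $\lambda>0$ and $\nu\to\infty$. Let $(j,k)$ be a function of $(s,N)$ such that $s<j<k-1<s+N$ with probability tending to one, and such that $g:=N-(k-j-1)=O_p(\sqrt\nu)$. Then*

$$T_{jk}(\mathbf X)\ge\frac h{\sqrt{12}}-\big(1+\sqrt{\theta g}\big)\,O_p(1).$$

Comparing $h/\sqrt{12}$ with the critical value $\sqrt{2L}$ produces the constant $\sqrt{24}$. On $\mathcal I_{app}$ the number $g$ is $O_p(\sqrt\nu)$, so the loss is $O_p(\sqrt h)$. This accounts for the exponent $1/4$ in Theorem 1. Without thinning, $g$ and hence the loss stay bounded.

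## 5. CONCLUSIONS

The detection theorem for the block criterion follows from a tail bound on a single scale and a two-moment calculation on a single interval. The tail bound requires one discretization, which occurs only in the proof and does not alter the test. Since the bound covers all intervals on a scale, it serves for both calibrations, with or without thinning.

## 6. REMARKS

*Remark 1:* Several ingredients are known.

- Rounding to a grid and bounding the remainder by an oscillation is a classical device for increments of Brownian motion; see, for example, Csörgő and Révész (1979).
- Rivera and Walther (2013, proof of Theorem 1) also dispose of short intervals by a union bound. For long intervals they use the Hungarian construction and a theorem of Dümbgen and Spokoiny (2001).
- Bounding block quantiles through a tail inequality for each block follows Walther (2010) and Walther and Perry (2022).
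- The bounds (A.1) and (A.6) and the mean in (A.8) appear in Dümbgen and Walther (2008). We reprove them.

What we add is the use of the representation (A.2), which makes a single rounding step sufficient for these statistics, and the short derivation of the theorems from it.

*Remark 2:* The proofs of Rufibach and Walther (2010) are in an online supplement that we have not consulted. Our account of the earlier approach rests on their article, on Dümbgen and Walther (2008), and on Walther (2010).

*Remark 3:* The constants in Proposition 1 are not meant for numerical use. We do not reprove the limit law or the minimax lower bounds of Dümbgen and Walther (2008), which are not part of Theorems 1 and 2.

*Remark 4:* Since $m_l=O(d_l^2)$, the $l$th block has at most $(n/d_l+1)(m_l/d_l+1)=O(n)$ members. Hence $\mathcal I_{app}$ has $O(n\log n)$ members, which is the remaining assertion of Theorem 2 in Rufibach and Walther (2010).

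## APPENDIX: PROOFS

We use two standard facts about order statistics (see, e.g., Pyke 1965). First, given $X_{(j)}$ and $X_{(k)}$, the observations between them are distributed as an ordered iid sample from $f$ conditioned on $\mathcal I_{jk}$. Second, if $G(i)$ is the $i$th partial sum of iid standard exponential variables, then $(U_{(i)})_{i\le n}$ has the law of $(G(i)/G(n+1))_{i\le n}$.

### A.1 PROOF OF PROPOSITION 1

Write $T_{jk}:=T_{jk}(\mathbf U)$. By the first fact, $T_{jk}$ is a standardized sum of iid $U[-1,1]$ variables. These have moment generating function $\sinh(\xi)/\xi\le e^{\xi^2/6}$, so

$$\mathbb P(|T_{jk}|>t)\le2e^{-t^2/2}. \tag{A.1}$$

The maximum $T^*_m$ involves at most $nm=m^2(n/m)$ pairs. If $m\le36t^4$, the claim therefore follows from a union bound. So assume $m>36t^4$, and put $w:=\lfloor m/(2t^2)\rfloor$. Since $m/(2t^2)>3\sqrt m$, we have $w\ge2\sqrt m$ and $w\ge m/(4t^2)$.

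*The representation.* The statistics are scale invariant, so by the second fact we may compute them from $G(1),\dots,G(n)$. Interpolate $G$ linearly, with $G(0)=0$, and let $Z(x):=G(x)-x$. For $r:=k-j$ the trapezoidal rule gives

$$\sum_{i=j+1}^{k-1}\{2G(i)-G(j)-G(k)\}=r\int_0^1\{2G(j+ur)-G(j)-G(k)\}\,du,$$

because the two boundary terms cancel. The integral vanishes for linear functions, so we may replace $G$ by $Z$ in it. Thus

$$T_{jk}=\sqrt{\frac3{r-1}}\;\frac{r\,V_{jk}}{G(k)-G(j)},\qquad V_{jk}:=\int_0^1\{2Z(j+ur)-Z(j)-Z(k)\}\,du. \tag{A.2}$$

*Two events.* Consider the following conditions.

(a) $|T_{j'k'}|\le t$ for all multiples $j',k'$ of $w$ in $[1,n]$ with $0<k'-j'\le2m$.

(b) $|Z(x)-Z(iw)|\le\sqrt m$ for all integers $0\le i\le n/w$ and all $x\in[iw,(i+1)w]$.

There are at most $2nm/w^2$ pairs in (a). By (A.1), condition (a) fails with probability at most $64t^4(n/m)e^{-t^2/2}$.

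For (b), note that $\log\mathbb Ee^{\xi Z(1)}=-\xi-\log(1-\xi)\le\xi^2$ when $|\xi|\le1/2$. Take $\xi:=\sqrt m/(2w)\le1/4$. Doob's inequality for the submartingales $e^{\pm\xi Z(i)}$ gives

$$\mathbb P\Big(\max_{0\le x\le w}|Z(x)|>\sqrt m\Big)\le2e^{w\xi^2-\xi\sqrt m}=2e^{-m/(4w)}\le2e^{-t^2/2}.$$

There are at most $2n/w$ values of $i$, so (b) fails with probability at most $16t^2(n/m)e^{-t^2/2}$. It remains to show that (a) and (b) imply $T^*_m\le t+60$.

*Rounding.* Let $m<r=k-j\le2m$. Round $j$ up and $k$ down to multiples $j'$ and $k'$ of $w$. Then $r':=k'-j'$ satisfies $r\ge r'\ge r-2w\ge r(1-t^{-2})$.

By (b), $|Z(x)-Z(y)|\le3\sqrt m$ for all $x,y\in[0,n]$ with $|x-y|\le w$. Also by (b), $G$ gains at least $w-\sqrt m\ge w/2$ on each interval $[iw,(i+1)w]$. Consequently

$$|V_{jk}-V_{j'k'}|\le12\sqrt m,\qquad G(k)-G(j)\ge G(k')-G(j')\ge r'/2. \tag{A.3}$$

Inserting (A.3) into (A.2), and using $r\ge r'$ and $r-1\ge m$, we obtain

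$$|T_{jk}|\le\frac r{r'}\sqrt{\frac3{r-1}}\;\frac{r'\,(|V_{j'k'}|+12\sqrt m)}{G(k')-G(j')}\le\frac r{r'}\big(|T_{j'k'}|+24\sqrt3\big)\le\frac{t+42}{1-t^{-2}}\le t+60 .\qquad\square$$

### A.2 PROOF OF PROPOSITION 2

Put $\Gamma_m:=\sqrt{2\log(en/m)}$, and apply Proposition 1 with $t=\Gamma_m+x$, where $x\ge24$. Since $(n/m)e^{-t^2/2}\le e^{(\Gamma_m^2-t^2)/2}\le e^{-xt/2}$ and $t^{12}\le e^{12t}$,

$$\Gamma_m^4\,\mathbb P(T^*_m>\Gamma_m+x+60)\le2600\,t^{12}e^{-xt/2}\le2600\,e^{24-x}.$$

So for every $\beta>0$ there is a constant $K_\beta$ with

$$\mathbb P(T^*_m>\Gamma_m+K_\beta)\le\beta\,\Gamma_m^{-4}\qquad\text{for all }1\le m\le n. \tag{A.4}$$

We also note that

$$\Gamma_m\le\sqrt{2\log\frac{en}{k-j}}+2\qquad\text{if }k-j\le2m. \tag{A.5}$$

*Block criterion.* Since $\sum_l(A+l)^{-2}<2$, the value $\alpha/2$ satisfies (2.1), and hence $\tilde\alpha\ge\alpha/2$. From $m_l\le2^{1-l}n$ we get $l\le\Gamma_{m_l}^2$, so $(A+l)^2\le(A+1)^2\Gamma_{m_l}^4$. For $\beta:=\alpha/(2(A+1)^2)$ and $m=m_l$, the right side of (A.4) is therefore at most $\tilde\alpha/(A+l)^2$. Whatever the value of $d_l$, the maximum over the $l$th block is at most $T^*_{m_l}$. Thus $q_l(\tilde\alpha/(A+l)^2)\le\Gamma_{m_l}+K_\beta$, and (A.5) gives (1.1).

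*Additive calibration.* Apply (A.4) with $\beta=\alpha$ to every power of two $m\le n$. These scales cover all intervals, and $\sum_m\Gamma_m^{-4}\le\sum_{i\ge2}i^{-2}<1$. By (A.5), $\kappa_n(\alpha)\le K_\alpha+2$. $\square$

### A.3 PROOF OF LEMMA 1

Let $l$ be the smallest index with $m_l\le N-2d$. Such an index exists because $m_{l_{max}}\le M+1$. The definition of the $m_l$ gives $m_{l-1}\le2m_l+1$ for $l>1$, and $n/2\le2m_1+1$. Hence

$$m_l\le N-2d\le2m_l+1,$$

and in particular $m_l\ge d\ge d_l$.

On the grid $\{1+id_l\}$, let $j$ be the first point after $s$, and let $k$ be the last point not exceeding $\min(s+N,\,j+2m_l)$. Then $j\le s+d$, and so

$$\min(N-d,\,2m_l)-d\le k-j-1\le2m_l-1 .$$

The left side is at least $m_l$ and at least $N-3d-1$. $\square$

### A.4 PROOF OF LEMMA 2

We work on the event that $s<j<k-1<s+N$. Put $J:=\mathcal I_{jk}\subset I$, $m:=k-j-1$, and $\epsilon:=F(I\setminus J)/p$. Since $N$ is binomial with mean $\nu$, both $N$ and $m$ equal $\nu+O_p(\sqrt\nu)$.

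*The length of $J$.* On a subinterval $I'$ of $I$ we have $f(x)\ge\lambda(x-\inf I')$, so

$$F(I')\ge\lambda|I'|^2/2,\qquad\text{and in particular}\quad\theta\le2. \tag{A.6}$$

Each of the two components of $I\setminus J$ therefore has length at most $\sqrt{2\epsilon p/\lambda}$. Using $|I|^2-|J|^2\le2|I|(|I|-|J|)$, we find

$$\lambda|J|^2/p\ge\theta-6\sqrt{\theta\epsilon}. \tag{A.7}$$

Given $(s,N)$, the observations in $I$ are iid with density $f/p$ on $I$. They cut $I$ into $N+1$ pieces, each of expected probability $p/(N+1)$, and $g$ of these pieces lie outside $J$. So $\mathbb E(\epsilon\mid s,N)=g/(N+1)$, and Markov's inequality gives $m\epsilon=g\,O_p(1)$.

*The statistic.* Now condition on $X_{(j)}$ and $X_{(k)}$ as well, and let $x_0$ be the midpoint of $J$. Then $T_{jk}(\mathbf X)$ is $\sqrt{3/m}$ times a sum of $m$ iid variables with values in $[-1,1]$. Its conditional variance is therefore at most $3$. Each summand has mean

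$$\frac2{|J|F(J)}\int_J(x-x_0)\{f(x)-f(x_0)\}\,dx\ge\frac{\lambda|J|^2}{6F(J)}\ge\frac{\lambda|J|^2}{6p}. \tag{A.8}$$

Chebyshev's inequality and (A.7) yield

$$T_{jk}(\mathbf X)\ge\sqrt{m/12}\,\big(\theta-6\sqrt{\theta\epsilon}\big)-O_p(1).$$

Finally, $\sqrt m=\sqrt\nu+O_p(1)$ and $\theta\le2$ give $\sqrt m\,\theta=h+O_p(1)$, while $\sqrt{m\theta\epsilon}=\sqrt{\theta g}\,O_p(1)$. $\square$

### A.5 PROOF OF THEOREMS 1 AND 2

Put $u:=h-\sqrt{24L}$. The hypothesis reads $u\ge b_nL^{1/4}$ in Theorems 1 and 2(a), and $u\ge b_n$ in Theorem 2(b). In either case $h\to\infty$, and $\lambda>0$ for large $n$.

We may assume $p\le1/4$. Indeed, whenever $p>1/4$, replace $I$ by its initial segment $I'$ with $F(I')=1/4$. As $f$ increases on $I$, we have $|I'|\ge|I|/4$, so $H(f,I')\ge H(f,I)/16$. The new value of $L$ is the constant $\log(4e)$. Hence the hypothesis persists with another sequence $b_n\to\infty$.

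By (A.6), $\nu\ge h^2/4\to\infty$. Thus $N/\nu\to1$ in probability, and $N\le n/2$ with probability tending to one. Since $d_l\le2D\sqrt{m_l}$, Lemma 1 applies with probability tending to one, with $d=2D\sqrt N$ in Theorems 1 and 2(a) and with $d=1$ in Theorem 2(b). It provides a tested interval $\mathcal I_{jk}\subset I$ whose indices depend only on $(s,N)$ and for which $g\le3d+1$.

As $(k-j)/\nu\to1$ in probability, Proposition 2 gives $c_{jk}\le\sqrt{2L}+O_p(1)$. By Lemma 2,

$$T_{jk}(\mathbf X)-c_{jk}\ge\frac u{\sqrt{12}}-\big(1+\sqrt{\theta g}\big)\,O_p(1). \tag{A.9}$$

In Theorem 2(b) we have $\theta g\le8$ and $u\to\infty$. In Theorems 1 and 2(a) we have $\theta g=O_p(\theta\sqrt\nu)=O_p(h)$ and

$$\frac{\sqrt h}u\le\frac{\sqrt u+(24L)^{1/4}}{u}\le\frac1{\sqrt{b_n}}+\frac{24^{1/4}}{b_n}\to0 .$$

In every case the right side of (A.9) is positive with probability tending to one. Then $\mathcal I_{jk}\subset I$ is reported as an interval of increase. $\square$

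## REFERENCES

Csörgő, M., and Révész, P. (1979), "How Big Are the Increments of a Wiener Process?" *The Annals of Probability*, 7, 731–737.

Dümbgen, L., and Spokoiny, V. G. (2001), "Multiscale Testing of Qualitative Hypotheses," *The Annals of Statistics*, 29, 124–152.

Dümbgen, L., and Walther, G. (2008), "Multiscale Inference About a Density," *The Annals of Statistics*, 36, 1758–1785.

Pyke, R. (1965), "Spacings," *Journal of the Royal Statistical Society, Ser. B*, 27, 395–449.

Rivera, C., and Walther, G. (2013), "Optimal Detection of a Jump in the Intensity of a Poisson Process or in a Density With Likelihood Ratio Statistics," *Scandinavian Journal of Statistics*, 40, 752–769.

Rufibach, K., and Walther, G. (2010), "The Block Criterion for Multiscale Inference About a Density, With Applications to Other Multiscale Problems," *Journal of Computational and Graphical Statistics*, 19, 175–190.

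Walther, G. (2010), "Optimal and Fast Detection of Spatial Clusters With Scan Statistics," *The Annals of Statistics*, 38, 1010–1033.

Walther, G., and Perry, A. (2022), "Calibrating the Scan Statistic: Finite Sample Performance Versus Asymptotics," *Journal of the Royal Statistical Society, Ser. B*, 84, 1608–1639.
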